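# Rectangularity and Ternary CSPs Learnable with Subquadratic Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary constraint language can be learned with a quasi-linear number of partial membership queries if it is rectangular, and it needs quadratically many queries otherwise. In this paper we determine which *ternary* languages can be learned with a subquadratic number of queries. First, we give a polynomial-time rule for discarding implied constraints that is sound for all rectangular ternary relations on a given domain. Then, we show that this rule leaves only $O(n^{2-\varepsilon})$ constraints, and derive a dichotomy: a ternary language is either rectangular and learnable with $O(n^{2-\varepsilon})$ partial membership queries, or it needs $\Omega(n^2)$ yes/no queries of any kind. Finally, we show that the polynomial saving disappears if the domain is allowed to have polylogarithmic size.

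## 1 Introduction

A constraint acquisition system builds a constraint network by questioning a user. In the model of (Bessiere et al. 2013), each question asks whether a partial assignment is acceptable. The number of questions needed depends on the *language*, that is, on the relations from which the network is built.

Bessiere, Carbonnel, and Katsirelos (2020) related this number to two parameters. The *chain length* of a language bounds it from above, up to a logarithmic factor, and the *non-redundancy* bounds it from below. For binary languages they obtained a dichotomy governed by rectangularity. For ternary languages they proved that a partial Pixley polymorphism forces the non-redundancy to be $o(n^2)$. Their proof uses the theorem of Ruzsa and Szemerédi (1978), and it leaves three issues open. The condition is only sufficient. The saving is less than any power of $n$, as is unavoidable with that theorem. And a bound on non-redundancy does not bound the chain length, so it cannot be used in their learning algorithm. The two parameters are now known to differ (Brakensiek, Guruswami, and Putterman 2026).

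Non-redundancy has since been found to govern the sparsification of CSPs (Brakensiek and Guruswami 2025), and the ternary case has received much attention. It is known which ternary languages are cubic, and that all others have non-redundancy $O(n^{2.75})$ (Carbonnel 2022). Infinitely many exponents occur between 2 and 3 (Brakensiek et al. 2025). Below 2, the polynomial savings that we know of concern particular relations with a linear structure. For the equation $x+y+z=0$ modulo a prime $p$, with the zero solution removed, the non-redundancy is $\widetilde O(n^{2-2/(2p-1)})$ (Brakensiek and Guruswami 2025). For the example given by Bessiere, Carbonnel, and Katsirelos it is $O(n^{4/3})$ (Brakensiek et al. 2026). These proofs bound the rank of a space of polynomials. Is there a polynomial saving when no such algebra is available, for instance for an arbitrary Latin square?

Our first contribution is a positive answer, for chain length as well as non-redundancy. Every rectangular ternary language on $d$ values has chain length $O(n^{2-\varepsilon})$ with $\varepsilon=2^{-d-2}$. Rectangularity is also necessary, so we obtain an exact and easily tested description of the ternary languages with subquadratic learning complexity. All three issues above are thereby resolved.

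The idea is as follows. In a solution, each pair of variables in the first position acts as a permutation on the values of variables in the second position. A dense instance contains a *cube* of variables generated by $d$ such pairs, and on a cube no value can occur exactly once. A constraint can then be deduced from another one that receives the same values. The cube is found as in the cube lemma of Szemerédi (1969), and the repetition of values is a variant of the classical bound on the Davenport constant of a finite group. We also compare pairs of constraints through common differences, a standard device that Gowers and Long (2020) use for partial Latin squares.

Our second contribution is algorithmic. The deduction runs in polynomial time, so every instance over a rectangular ternary language can be reduced efficiently to an equivalent subinstance with $O(n^{2-\varepsilon})$ constraints. For equations over an arbitrary group, part of the argument gives chain length $O(n^{3/2}\sqrt{\log n})$.

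Lastly, we extend the upper bound to higher arities and show that it depends in an essential way on the domain being fixed. We do not determine the best exponent. For the particular relations mentioned above, the earlier non-redundancy bounds remain stronger than our general one.

## 2 Preliminaries

**CSP.** A language $\Gamma$ is a finite set of relations over a finite domain $D$, and we write $d=|D|$. It is *ternary* if its relations have arity at most three. A constraint applies a relation of $\Gamma$ to a tuple of variables, and an instance is a set of constraints on $n$ variables. A set of constraints *implies* a constraint $c$ if all its solutions satisfy $c$. Two instances are *equivalent* if they have the same solutions.

**Constraint acquisition.** A learner must output an instance equivalent to a hidden target instance. A *partial membership query* assigns some of the variables, and asks whether all target constraints on these variables are satisfied. A query is *Boolean* if its answer is yes or no. Only queries are counted, and not the running time of the learner.

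**Chain length and non-redundancy.** The *chain length* $\mathrm{CL}_\Gamma(n)$ is the maximum length of a strictly increasing sequence of solution sets of instances over $\Gamma$ on a common set of at most $n$ variables. An instance is *non-redundant* if none of its constraints is implied by the others. The largest size of such an instance on $n$ variables is $\mathrm{NRD}_\Gamma(n)$, which is also the VC-dimension of the language.

**Proposition 1** ((Bessiere, Carbonnel, and Katsirelos 2020), Theorem 7 and Observations 3 and 4)**.** *Every language $\Gamma$ is learnable with $O(\mathrm{CL}_\Gamma(n)\log n)$ partial membership queries. If $\mathrm{NRD}_\Gamma(n)=\Omega(f(n))$, then $\Gamma$ is not learnable with $o(f(n))$ Boolean queries.*

We call a sequence of constraints *strict* if no term is implied by the terms before it. Every subsequence of a strict sequence is strict.

**Observation 2.** *There is a strict sequence of $\mathrm{CL}_\Gamma(n)-1$ constraints over $\Gamma$ on at most $n$ variables.*

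*Proof.* Let $I_1,\dots,I_q$ be instances whose solution sets increase strictly. For $i<q$, take a solution of $I_{i+1}$ that violates some constraint $c_i$ of $I_i$. It is also a solution of $I_{i+2},\dots,I_q$, so it satisfies $c_{i+1},\dots,c_{q-1}$. Hence $c_{q-1},\dots,c_1$ is strict. □

**Rectangularity.** Given a relation $R$, a position $j$ and a value $a$, let $R_j(a)$ be the set obtained by taking the tuples of $R$ with $a$ in position $j$ and deleting that position. We say that $R$ is *rectangular* if, for all $j$, $a$ and $b$, the sets $R_j(a)$ and $R_j(b)$ are equal or disjoint. A language is rectangular if all its relations are. In arity two this is the usual notion. We write $a\sim_j b$ if $R_j(a)=R_j(b)$.

**Observation 3.** *Let $R$ be a rectangular relation of arity three.*

1. *Whether $(a_1,a_2,a_3)$ belongs to $R$ depends only on the $\sim_j$-class of each $a_j$.*
2. *If two tuples of $R$ are equivalent in two positions, then they are equivalent in the third.*

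*Proof.* For the first claim, replace the entries by equivalent ones, one at a time. For the second, the first claim lets us assume that the tuples are equal in two positions. If $a$ and $b$ are their entries in the remaining position $j$, then $R_j(a)$ and $R_j(b)$ intersect, so they are equal. □

## 3 Implied constraints and cubes

In this section and the next, $R$ is a rectangular relation of arity three on $d$ values. The variables form three disjoint sets $X,Y,Z$ of size $n\ge2$, and a constraint is a triple $(x,y,z)\in X\times Y\times Z$ to which $R$ is applied. General instances are reduced to this case in Section 5.

Let $K$ be a set of constraints. When a solution $\phi$ of $K$ is understood, $[v]$ denotes the $\sim_j$-class of $\phi(v)$, where $j$ is the position of the variable $v$. We describe three kinds of information about these classes that can be read from $K$ without knowing $R$.

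The first is elementary. Let $\equiv$ be the least equivalence relation on the variables such that $u\equiv v$ whenever two constraints of $K$ differ in a single position, where they contain $u$ and $v$. By Observation 3, $u\equiv v$ implies $[u]=[v]$ in every solution.

The second concerns pairs. The *pair graph* of $K$ has node set $X^2\cup Y^2$. For any two distinct constraints $(x,y,z)$ and $(x',y',z)$ of $K$ with the same third variable, it has an edge between $(x,x')$ and $(y,y')$. A constraint $c=(x,y,z)$, not necessarily in $K$, is *linked* to $(x',y',z)\in K$ if $(x,x')$ and $(y,y')$ lie in the same connected component.

**Lemma 4.** *Suppose that $c=(x,y,z)$ is linked to $(x',y',z)\in K$. Every solution of $K$ in which $[y]=[y']$ satisfies $c$.*

*Proof.* Call a node $(u,v)$ *equal* if $[u]=[v]$. By Observation 3, one end of an edge is equal if and only if the other is. So $[y]=[y']$ implies $[x]=[x']$. The values of $c$ are then equivalent to those of $(x',y',z)$, and they form a tuple of $R$. □

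The third kind of information will supply the hypothesis $[y]=[y']$. Given $s=(u,u')\in X^2$, write $y\to_s y'$ if there is $w\in Z$ such that $(u,y,w)$ and $(u',y',w)$ both belong to $K$.

**Lemma 5.** *If $y_1\to_s y_1'$ and $y_2\to_s y_2'$, then in every solution of $K$ we have $[y_1]=[y_2]$ if and only if $[y_1']=[y_2']$.*

*Proof.* Let $w_1,w_2$ be the corresponding variables of $Z$. The two constraints that contain $u$ show that $[y_1]=[y_2]$ if and only if $[w_1]=[w_2]$. The two that contain $u'$ show the same for $y_1'$ and $y_2'$. □

We define the *cubes* of $K$ by induction. A $0$-cube is a set consisting of one variable of $Y$. An $i$-cube is a disjoint union $P\cup P'$, where $P$ is an $(i-1)$-cube and there are $s\in X^2$ and a bijection $y\mapsto y'$ from $P$ to $P'$ with $y\to_s y'$ for all $y\in P$. Thus an $i$-cube has $2^i$ variables.

**Lemma 6.** *Let $Q$ be a $d$-cube of $K$ and let $y\in Q$. In every solution of $K$, there is $y'\in Q\setminus\{y\}$ with $[y']=[y]$.*

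*Proof.* Fix a solution. We show by induction on $i$ that if some class occurs exactly once on an $i$-cube, then at least $i+1$ classes occur on it. Since there are at most $d$ classes, this proves the lemma.

The case $i=0$ is clear. Let $P\cup P'$ be an $i$-cube on which the class $\alpha$ occurs exactly once. By Lemma 5, the bijection from $P$ to $P'$ preserves both equality and inequality of classes. Hence the same number $q$ of classes occurs on each half. For the same reason, whichever half contains $\alpha$, some class occurs exactly once on $P$. By induction $q\ge i$. One of the halves carries $q$ classes, all different from $\alpha$, so the whole cube carries at least $i+1$. □

We can now define the algorithm `Filter`. It reads a sequence of constraints and maintains the set $K$ of those it has kept, which is initially empty. The next constraint $c=(x,y,z)$ is discarded if one of the following rules applies, and is added to $K$ otherwise.

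- **Rule 1.** Some constraint of $K$ agrees with $c$ in two positions, and their variables in the remaining position are related by $\equiv$.
- **Rule 2.** There is a $d$-cube $Q$ of $K$ containing $y$ such that, for every $y'\in Q\setminus\{y\}$, the constraint $c$ is linked to a constraint of $K$ of the form $(x',y',z)$.

**Proposition 7.** *Every constraint discarded by `Filter` is implied by the constraints kept before it. For fixed $d$, the algorithm runs in polynomial time.*

*Proof.* Rule 1 is sound by Observation 3. For Rule 2, take any solution of $K$. Lemma 6 gives $y'\in Q\setminus\{y\}$ with $[y']=[y]$, and Lemma 4 then shows that $c$ is satisfied.

The relation $\equiv$ and the links are found by computing connected components. A $d$-cube is specified by $2^d$ variables and $d$ elements of $X^2$, so all cubes can be enumerated in polynomial time. □

Note that `Filter` depends only on $d$, and not on $R$.

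## 4 Languages of subquadratic chain length

We now bound the number of constraints that survive. Throughout, $\ell=\log_2(2n^2)$.

**Theorem 8.** *On every input, `Filter` keeps at most*
$$3n+7\,n^{2-2^{-d-1}}\,\ell^{1/4}$$
*constraints. In particular, this bounds the length of every strict sequence.*

Fix a run of the algorithm, and order the kept constraints by the time at which they were read. A kept constraint is *primary* if it shares at most one variable with each earlier kept constraint. Any two variables of a primary constraint determine it among the primary constraints. In particular, there are at most $n^2$ of them.

**Lemma 9.** *At most $3n$ kept constraints are not primary.*

*Proof.* Such a constraint agrees in two positions with an earlier kept constraint. Since Rule 1 did not apply, adding it merges two classes of $\equiv$. There are $3n$ classes at the start. □

Consider two primary constraints with the same third variable. We call them a *bad pair* if the later one was not linked to the earlier one at the moment when it was read.

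**Lemma 10.** *There are at most $2n^2\ell$ bad pairs.*

*Proof.* Let $c=(x,y,z)$ form a bad pair with the earlier constraint $c'=(x',y',z)$. Just before $c$ is added, the nodes $(x,x')$ and $(y,y')$ lie in different components. Charge the bad pair to the node in the smaller component, breaking ties arbitrarily. Adding $c$ joins the two components, so the component of the charged node at least doubles in size.

For fixed $c$, distinct choices of $c'$ have distinct variables $x'$ and distinct variables $y'$, because they are primary and share $z$. So each node is charged at most once when $c$ is added. There are $2n^2$ nodes, and the component of each can double at most $\ell$ times. □

Let $m$ be the number of primary constraints. Suppose that $m\ge 2n$, and put $k=\lfloor m/(2n)\rfloor$, so that $m/(4n)\le k\le n$. For each $y\in Y$, call the first $k$ primary constraints that contain $y$ *early*, or all of them if there are fewer than $k$. The other primary constraints are *late*. At least $m/2$ constraints are late.

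For $N\subseteq Y$, define
$$\beta(N)=\frac{|N|\,k^2}{6n^3}.$$
The next lemma provides one direction of a cube.

**Lemma 11.** *Suppose that every variable of $N\subseteq Y$ lies in $k$ early constraints, and that $\beta(N)\ge 1/n$. Then there are $N'\subseteq N$ with $\beta(N')\ge\beta(N)^2$, a pair $s\in X^2$, and an injection $\sigma:N'\to N\setminus N'$ such that, for all $y\in N'$, the relation $y\to_s\sigma(y)$ is witnessed by two early constraints.*

*Proof.* The number of early constraints whose second variable is in $N$ is
$$|N|k=6n^3\beta(N)/k\ge 6n.$$
By the Cauchy–Schwarz inequality, the number of ordered pairs of distinct such constraints with the same third variable is at least
$$\frac{(|N|k)^2}{n}-|N|k\ \ge\ \frac{|N|^2k^2}{2n}.$$
Hence there is $s=(u,u')$ such that at least $|N|^2k^2/(2n^3)$ of these pairs have the form $(u,y,w)$, $(u',y',w)$.

Draw an arc from $y$ to $y'$ for each such pair. As the constraints are primary, $y$ determines $w$ and then $y'$, and likewise $y'$ determines $w$ and then $y$. Also $y\ne y'$, since otherwise two distinct primary constraints would share two variables. The arcs therefore form disjoint directed paths and cycles without loops, and we can select at least a third of them with no common endpoints.

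Let $N'$ be the set of tails of the selected arcs, and let $\sigma$ send each tail to its head. Then $|N'|\ge |N|^2k^2/(6n^3)$, which is the inequality $\beta(N')\ge\beta(N)^2$. □

*Proof (of Theorem 8).* By Lemma 9, it suffices to derive a contradiction from
$$m\ \ge\ 7\,n^{2-2^{-d-1}}\ell^{1/4}.$$
This inequality implies $m\ge2n$, so the definitions above apply.

We first find many late constraints that have the same third variable and contain no bad pair. By Turán's theorem, a graph with $M$ vertices and $B$ edges has an independent set of size at least $M^2/(M+2B)$. Apply this to the graph of bad pairs on the late constraints. Here $m/2\le M\le n^2$, and $B\le 2n^2\ell$ by Lemma 10. We get at least $m^2/(20n^2\ell)$ late constraints with no bad pair. At least a $1/n$ fraction of them have the same third variable $z$.

The second variables of these constraints are distinct. Let $N_d$ be the set that they form, and for $y\in N_d$ let $c_y$ be the chosen constraint containing $y$. Since $c_y$ is late, $y$ lies in $k$ early constraints, all of which precede $c_y$. Moreover,
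$$\beta(N_d)\ \ge\ \frac{m^2}{20n^3\ell}\cdot\frac{m^2}{16n^2}\cdot\frac1{6n^3}
\ =\ \frac{m^4}{1920\,n^8\ell}\ \ge\ n^{-2^{1-d}}.$$

After $i$ applications of Lemma 11, the value of $\beta$ is at least $n^{-2^{1-d+i}}$. This is at least $1/n$ for $i\le d-1$, so the lemma can be applied $d$ times. We obtain nonempty sets
$$N_d\supseteq N_{d-1}\supseteq\dots\supseteq N_0$$
and injections $\sigma_i:N_{i-1}\to N_i\setminus N_{i-1}$. Let $Q_0$ consist of one element of $N_0$, and let
$$Q_i=Q_{i-1}\cup\sigma_i(Q_{i-1})\qquad(1\le i\le d).$$
By induction $Q_i\subseteq N_i$, so each of these unions is disjoint. Thus $Q=Q_d$ is a $d$-cube, and this is witnessed by early constraints whose second variables lie in $Q$.

Let $c$ be the last of the constraints $c_y$ with $y\in Q$. Each of the witnessing constraints precedes one of these $c_y$, and hence precedes $c$. So $Q$ was already a $d$-cube of $K$ when $c$ was read. At that moment all the other $c_y$ with $y\in Q$ were in $K$, and $c$ was linked to each of them because no pair is bad. Rule 2 would therefore have discarded $c$, a contradiction.

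The last sentence of the theorem follows from Proposition 7, since `Filter` keeps every term of a strict sequence. □

When $R$ comes from a group, cubes are not needed and the exponent does not depend on the domain. We call $R$ a *group equation* if there are a group $G$ and maps $f_1,f_2,f_3:D\to G$ such that
$$R=\{(a,b,c)\in D^3 \mid f_1(a)f_2(b)f_3(c)=1\}.$$
The group may be non-abelian or infinite. Every group equation is rectangular.

**Proposition 12.** *If $R$ is a group equation, then every strict sequence has length at most $4n+2n^{3/2}\sqrt\ell$.*

*Proof.* Given a solution of $K$, identify each variable with the group element that it receives through $f_1$, $f_2$ or $f_3$. Label a node $(x,x')$ by $x^{-1}x'$ and a node $(y,y')$ by $yy'^{-1}$. Two such labels are equal exactly when $xy=x'y'$. So the labels are constant on the components of the pair graph, and a constraint that is linked to any constraint of $K$ is implied by $K$.

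Now run `Filter` on a strict sequence. All terms are kept, and any two primary constraints with the same third variable form a bad pair. By convexity there are at least $m(m-n)/(2n)$ such pairs. Lemma 10 gives $m\le n+2n^{3/2}\sqrt\ell$, and Lemma 9 completes the proof. □

## 5 A dichotomy for ternary languages

We are now ready to state the main result.

**Theorem 13.** *Let $\Gamma$ be a ternary language on $d$ values and let $\varepsilon=2^{-d-2}$. If $\Gamma$ is rectangular, then*

1. *$\mathrm{CL}_\Gamma(n)=O(n^{2-2\varepsilon}(\log n)^{1/4})$;*
2. *$\Gamma$ is learnable with $O(n^{2-\varepsilon})$ partial membership queries;*
3. *every instance over $\Gamma$ has an equivalent subinstance with $O(n^{2-\varepsilon})$ constraints, which can be computed in polynomial time.*

*Otherwise, $\mathrm{NRD}_\Gamma(n)=\Omega(n^2)$. In that case $\Gamma$ is not learnable with $o(n^2)$ Boolean queries, and there are instances with no equivalent subinstance of size $o(n^2)$.*

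The lower bound is the known construction for binary languages (Bessiere, Carbonnel, and Katsirelos 2020, Proposition 17), applied to one position against the other two. See also (Chen, Jansen, and Pieterse 2020) for Boolean relations.

**Proposition 14.** *If a ternary language $\Gamma$ is not rectangular, then $\mathrm{NRD}_\Gamma(n)\ge\lfloor n/3\rfloor^2$.*

*Proof.* After permuting the positions of some $R\in\Gamma$, there are values $a,b$ and tuples $u,v$ of length at most two such that
$$(a,u),\ (b,u),\ (b,v)\in R\qquad\text{and}\qquad(a,v)\notin R.$$
Let $q=\lfloor n/3\rfloor$. Take variables $x_1,\dots,x_q$ and disjoint tuples $S_1,\dots,S_q$ of further variables, each of the length of $u$. Apply $R$ to every $(x_i,S_j)$.

Given $i$ and $j$, assign $a$ to $x_i$ and $b$ to all other $x_{i'}$, and assign $v$ to $S_j$ and $u$ to all other $S_{j'}$. The only violated constraint is the one on $(x_i,S_j)$. So the instance is non-redundant. □

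*Proof (of Theorem 13).* If $\Gamma$ is not rectangular, apply Propositions 14 and 1.

Suppose that $\Gamma$ is rectangular. A relation of arity less than three can be padded by repeating its last coordinate, which preserves rectangularity. So we may assume that all arities are three.

Make three copies of each variable, one for each position, and *lift* each constraint by using the $j$-th copy in position $j$. Any assignment extends to the copies. Hence, if a lifted constraint is implied by other lifted constraints, the same implication holds between the originals.

In a strict sequence over $\Gamma$, the terms that use a given relation therefore lift to a strict sequence. Theorem 8 and Observation 2 give the first claim. The second follows from the first and Proposition 1. For the third, run `Filter` on the lifted constraints of each relation separately, and retain the originals of those that are kept. Proposition 7 and Theorem 8 apply. □

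The languages studied in Section 6 of (Bessiere, Carbonnel, and Katsirelos 2020) fall on the positive side. Their partial Pixley operation $p^*$ is defined on triples with a repeated entry by $p^*(a,a,b)=p^*(b,a,a)=b$ and $p^*(a,b,a)=a$. It is a *partial polymorphism* of $R$ if applying it coordinatewise to three tuples of $R$ gives a tuple of $R$ whenever the result is defined.

**Corollary 15.** *Every ternary language with the partial polymorphism $p^*$ has chain length and non-redundancy $O(n^{2-\varepsilon})$, and is learnable with $O(n^{2-\varepsilon})$ partial membership queries.*

*Proof.* Applying $p^*$ to tuples $(a,u)$, $(b,u)$, $(b,v)$ of $R$ gives $(a,v)$. The same holds for the other positions, so $R$ is rectangular. A non-redundant instance is a strict sequence in any order, so its size is less than the chain length. □

**Example 1.** Every partial Latin square, viewed as a set of triples (row, column, symbol), is rectangular. Hence it has chain length $O(n^{2-\varepsilon})$. A complete Latin square of order at least two is never preserved by $p^*$. Indeed, it contains triples $(a,b,c)$, $(a,b',c')$ and $(a',b',c)$ with $b\ne b'$, and therefore $a\neq a'$. These are sent to $(a',b,c)$, which is not in the square. So the earlier $o(n^2)$ bound did not apply to any of these relations.

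**Example 2.** Let $A$ be a finite abelian group of order at least three, and let $R$ consist of the nonzero solutions of $x+y+z=0$ in $A$. Brakensiek and Guruswami (2025) proved that its non-redundancy is $\Omega(n^{3/2})$, and obtained a polynomial saving over $n^2$ when $A$ has prime order. Theorem 13 gives a polynomial saving for every $A$. Their lower bound also shows that the exponent in Theorem 13 cannot in general be less than $3/2$.

The same dichotomy holds for sparsification. By (Brakensiek and Guruswami 2025, Theorem 1.3), every weighted instance has a reweighted subinstance with $O(\mathrm{CL}_\Gamma(n)(\log n)^6/\delta^2)$ constraints in which the weight violated by each assignment is preserved within a factor $1\pm\delta$. For rectangular ternary languages this size is $O(n^{2-\varepsilon}/\delta^2)$. For all other ternary languages, no constraint can be dropped from the instance of Proposition 14.

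## 6 Beyond ternary languages and fixed domains

Because `Filter` does not depend on the relation, it can be applied to three positions of a relation of larger arity.

**Proposition 16.** *If $R$ is a rectangular relation of arity $r\ge3$ on $d$ values, then $\mathrm{CL}_{\{R\}}(n)=O(n^{r-1-\varepsilon})$, where $\varepsilon=2^{-d-2}$.*

*Proof.* Lift a strict sequence to $r$ copies of the variables. Group its terms according to their variables in positions $4,\dots,r$, which gives at most $n^{r-3}$ groups. Run `Filter` on the first three positions of each group.

Suppose that a term $c$ is discarded. By strictness, some assignment $\phi$ satisfies the earlier terms and violates $c$. Fix positions $4,\dots,r$ of $R$ to the values that $\phi$ gives to the variables shared by the group. The result is a rectangular relation of arity three, for which $\phi$ contradicts Proposition 7.

So every term is kept, and each group has $O(n^{2-\varepsilon})$ terms by Theorem 8. Observation 2 concludes the proof. □

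The size of the domain entered our argument only through Lemma 6. The following construction, which uses the sphere idea of Behrend (1946), shows that some such use is necessary.

**Proposition 17.** *For infinitely many $n$, there is a rectangular relation of arity three on $O(\log^6 n)$ values that has a non-redundant instance with $n$ variables and $n^{2-O(1/\log\log n)}$ constraints.*

*Proof.* Let $q\ge2$. Let $X$ and $Y$ be copies of $\{1,\dots,q\}^q$, and let $Z$ be a copy of $\{1,\dots,2q\}^q$. Then $(2q)^q\le n\le 3(2q)^q$. Squared norms in $X$ and $Y$ are integers between $1$ and $q^3$. So at least $q^{2q-6}$ pairs $(x,y)\in X\times Y$ have the same value of $(\|x\|,\|y\|)$. For each of these pairs, take the constraint $(x,y,x+y)$.

Let $D=\{-2q^3,\dots,2q^3\}^2$ and
$$R=\{(a,b,c)\in D^3\mid a+b=c\}\setminus\{(0,0,0)\}.$$
Any two entries of a tuple determine the third, so $R$ is rectangular.

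Given a constraint $(x_0,y_0,z_0)$, let $\lambda(v)=(\langle x_0,v\rangle,\langle y_0,v\rangle)$. Assign the value $\lambda(x-x_0)$ to each $x\in X$, the value $\lambda(y-y_0)$ to each $y\in Y$, and the value $\lambda(z-z_0)$ to each $z\in Z$. All these values lie in $D$, and every constraint receives a solution of $a+b=c$.

A constraint $(x,y,z)$ is therefore violated exactly when $\lambda(x-x_0)=\lambda(y-y_0)=0$. In that case $\langle x_0,x\rangle=\|x_0\|^2$, and since $\|x\|=\|x_0\|$ we get $x=x_0$. In the same way $y=y_0$. So $(x_0,y_0,z_0)$ is the only violated constraint, and the instance is non-redundant.

Finally, $\log n=\Theta(q\log q)$. Hence $|D|=O(\log^6 n)$, and $q^{2q-6}=n^2/2^{O(q)}=n^{2-O(1/\log\log n)}$. □

## 7 Conclusion

Rectangularity characterises the ternary languages that are learnable with a subquadratic number of queries, and for each of them the saving is a power of $n$. The same condition characterises subquadratic chain length, non-redundancy and sparsifiability. In particular, no fixed ternary language has a growth rate of Ruzsa–Szemerédi type, that is, one which is $o(n^2)$ and yet $n^{2-o(1)}$.

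Our exponent tends to 2 as the domain grows. Proposition 17 rules out a polynomial saving that is uniform over all domains, but it allows a universal exponent with constants that depend on the domain. We know of no fixed rectangular ternary language whose exponent exceeds $3/2$. Does every such language have chain length $n^{3/2+o(1)}$? And can the query bound of Theorem 13 be achieved by a learner that runs in polynomial time?
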